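\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{sassumption}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\xs}{x^\star}
\newcommand{\runin}[1]{\vspace{1.5mm}\noindent{\bf #1}}

\title{Subsample averaging meets the scenario approach: a short proof for variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paccagnan and Campi bounded the probability that the solution of a sampled variational inequality violates a new constraint, in terms of the number of its support constraints. We give a short, self-contained proof of their theorem, with the same constants. The solution computed from each subset of the samples is tested on the remaining ones, the scores of these tests are averaged, and Markov's inequality is applied once. The distribution of the support constraints is never examined. In the convex case, the bound on their number follows from a linear independence argument. The same proof covers degenerate problems, quasi variational inequalities, and games with uncertain constraints.
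\end{abstract}

\section{Introduction}
Optimality and equilibrium conditions, from convex programs to traffic flows and markets, can often be written as variational inequalities \cite{FP}. When the constraints are known only through past observations, one may enforce all those that have been observed. Let $\delta_1,\dots,\delta_N$ be drawn independently from an unknown probability space $(\Delta,\mathcal F,\Prob)$, let each $\delta\in\Delta$ specify a set $\X_\delta\subseteq\R^n$, and let $F:\R^n\to\R^n$. The resulting variational inequality (VI) asks for a point $\xs$ with
\begin{equation}\label{eq:VI}
\xs\in\X\doteq\bigcap_{i=1}^N\X_{\delta_i},\quad
F(\xs)^\top(x-\xs)\ge0\quad\forall x\in\X .
\end{equation}
Paccagnan and Campi \cite[Thm.~1]{PC} showed that, with high confidence, the probability that $\xs$ violates a new constraint is bounded through the root of a certain polynomial. The question addressed here is: \emph{how little is needed to prove this, and where does the polynomial come from?}

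\runin{Related works.}
Two lines of argument lead to bounds of this type. The first studies the \emph{joint distribution of risk and support constraints}. It originates with Campi and Garatti \cite{CG18}, to whom the polynomial is due. They partition the samples according to their support set, characterize each part up to a null set, and use exchangeability to express its probability through a measure $F_k$, one for each support size $k$. These measures satisfy
\begin{equation}\label{eq:moments}
\sum_{k=0}^{l}\binom lk\int_{[0,1]}(1-v)^{l-k}\,dF_k(v)=1
\end{equation}
at every sample size $l$, and the resulting moment problem is bounded by duality. The proof in \cite{PC} checks that this derivation applies to \eqref{eq:VI}, and invokes \cite{CC05} to count the support constraints.

Non-degeneracy was later removed, for preferent compression maps in \cite{CG23} and for consistent decision rules in \cite{GC25}. Paccagnan and Tirlea \cite{PT} revisit the compression bound and prove it tight. Calafiore obtains exact risk laws \cite{Cal1}, sharp bounds under an additional ordering hypothesis \cite{Cal2}, and simultaneous bounds for nested tests \cite{Cal3}.

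The second line treats the \emph{unused samples as a test set}. Combined with a union bound, this idea gives short proofs of weaker bounds \cite{LW,CGR}. Bousquet et al.\ \cite{BHMZ} and Berger \cite{Berger} improve on the union bound, for compression sets of size bounded in advance, by using the fact that every superset of a compression set returns the same decision.

Our proof belongs to the second line and reaches the bound of the first. Its ingredients are known. The superset property is the one used in \cite{BHMZ,Berger,Cal2}. The conditioning step is that of \cite{LW}, and a close relative, with one sample deleted, is \cite[Eq.~(8)]{Cal2}. Nonnegative variables of mean at most one are called e-values, and averaging them, also across splits of the data, is standard in statistics \cite{VW,WRB}. The geometric step adapts Radon's proof of Helly's theorem \cite{Radon}.

\runin{Contributions.}
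The contribution is the proof. The bounds themselves, and the possibility of dispensing with non-degeneracy, are due to the works above.
\begin{enumerate}
\item[i)] We derive the a-posteriori bound of \cite{PC} from Markov's inequality for one explicit random variable.
\item[ii)] We prove the a-priori bound directly, without an auxiliary optimization program or monotonicity of the bound in the number of support constraints.
\item[iii)] We apply the same argument to quasi variational inequalities, for which \cite{PC} omits the proof, and to games.
\end{enumerate}

\runin{Organization.}
Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the theorem, discusses its proof, and extends it to quasi variational inequalities. Section~\ref{sec:games} treats games. The proofs are in the Appendix and rely on none of the cited results.

\section{Sampled variational inequalities and their subproblems}\label{sec:setup}
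Write $[N]=\{1,\dots,N\}$. For $J\subseteq[N]$ put $\X_J\doteq\bigcap_{i\in J}\X_{\delta_i}$, with $\X_\emptyset=\R^n$. We call \emph{subproblem $J$} the problem \eqref{eq:VI} with $\X_J$ in place of $\X$. The definitions and assumptions below are those of \cite{PC}. As in that paper, all quantities are taken to be measurable.

\begin{definition}[Risk]
For $x\in\R^n$, let $V(x)\doteq\Prob\{\delta: x\notin\X_\delta\}$.
\end{definition}

\begin{sassumption}[Existence and uniqueness]
Every finite tuple of elements of $\Delta$ defines a VI with exactly one solution.\footnote{This includes the empty tuple, to which Assumption~\ref{ass:nd} refers when $S^\star=\emptyset$. If the unconstrained problem is not uniquely solvable, all results remain valid upon declaring $x_\emptyset\ne\xs$ and setting $Z_\emptyset=0$ in the Appendix. Step~4 is then needed only for two or more constraints, since $n\ge1$.}
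\end{sassumption}

The solution of subproblem $J$ is denoted by $x_J$. It depends only on $(\delta_i)_{i\in J}$, and $\xs=x_{[N]}$.

\begin{definition}[Support constraint]
Constraint $i$ is of support if $x_{[N]\setminus\{i\}}\neq\xs$. The set of these indices is $S^\star$, and $s^\star\doteq|S^\star|$.
\end{definition}

\begin{assumption}[Non-degeneracy]\label{ass:nd}
With probability one, $x_{S^\star}=\xs$.
\end{assumption}

\section{Main result: probabilistic feasibility by averaging over subsamples}\label{sec:main}
We first recall the function that appears in the bound.

\begin{definition}\label{def:t}
Fix $\beta\in(0,1)$. For $0\le k<N$, let $t(k)$ be the root in $(0,1)$ of
\begin{equation}\label{eq:poly}
\frac{\beta}{N+1}\sum_{l=k}^N\binom lk t^{l-k}-\binom Nk t^{N-k}=0 .
\end{equation}
For $k\ge N$ set $t(k)=0$. In both cases, $\varepsilon(k)\doteq1-t(k)$.
\end{definition}

Dividing by $\beta\binom Nk t^{N-k}$ turns \eqref{eq:poly} into $g_k(t)=1/\beta$, where
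\[
g_k(t)\doteq\frac1{N+1}\sum_{l=k}^N\frac{\binom lk}{\binom Nk}\,t^{l-N}.
\]
For $k<N$ this function is continuous and strictly decreasing on $(0,1]$, from $+\infty$ to $g_k(1)\le1$. Hence the root exists and is unique.

\begin{theorem}[Probabilistic feasibility for VI]\label{thm:main}
Under the Standing Assumption, for every $\Delta$, $\Prob$ and $\beta\in(0,1)$,
\begin{equation}\label{eq:all}
\Prob^N\big[V(\xs)\le\varepsilon(|I|)\text{ whenever }x_I=\xs\big]\ge1-\beta,
\end{equation}
where $I$ ranges over the subsets of $[N]$. Moreover:
\begin{itemize}
\item[(i)] If Assumption~\ref{ass:nd} holds, then
\[\Prob^N[V(\xs)\le\varepsilon(s^\star)]\ge1-\beta.\]
\item[(ii)] If the sets $\X_{\delta_i}$ are convex, then $s^\star\le n$ and
\[\Prob^N[V(\xs)\le\varepsilon(n)]\ge1-\beta.\]
\end{itemize}
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} gives the complete argument.
\end{proof}

Claims (i) and (ii) are \cite[Thm.~1]{PC}, except that (ii) is stated here without Assumption~\ref{ass:nd}.

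The idea is to test each $x_J$ on the samples outside $J$. It scores zero if it violates one of them, and otherwise it scores the reciprocal of its probability of passing. Every score has mean at most one, and so does any fixed average of scores. If $k$ samples reproduce $\xs$, all sets containing them pass the test, and these sets alone contribute $g_k(1-V(\xs))$ to the average. This accounts for each factor in $g_k$. There are $N+1$ possible sizes $l$; a fraction $\binom lk/\binom Nk$ of the sets of size $l$ contain the $k$ samples; and each such set scores $(1-V(\xs))^{l-N}$.

\runin{Comparison with earlier proofs.}
Avoiding duality is only a small part of the saving, since weak duality can be rewritten as a direct summation of the identities \eqref{eq:moments}. That shorter version still requires the partition by support set, the characterization of its parts, the exchangeability argument and the measures $F_k$, at all sample sizes up to $N$. A proof through a compression bound \cite{CG23,PT} requires, besides the proof of that bound, a compression map for \eqref{eq:VI}, a check of its preference property, and a comparison of the risk with the probability that the compression changes. None of these steps occurs here. The average of the scores is defined without reference to support sets or compressions, and the set $I$ is chosen only after the probabilistic part of the proof is over.\footnote{Only parts of the recent preprints \cite{PT,Cal1,Cal2,Cal3} were available to us. The comparison with them concerns their frameworks, and we claim no priority for avoiding duality.}

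The weights in the average can be changed. Averaging over the sizes $0,\dots,N-1$ instead of $0,\dots,N$ replaces $\frac{\beta}{N+1}\sum_{l=k}^{N}$ by $\frac\beta N\sum_{l=k}^{N-1}$ in \eqref{eq:poly}. The same proof thus yields the slightly sharper bound of \cite{GC25} for \eqref{eq:VI}.

\subsection{Extension to quasi variational inequalities}
In a quasi variational inequality (QVI) the sets $\X_\delta(x)\subseteq\R^n$ depend on the decision. With $\X_J(x)\doteq\bigcap_{i\in J}\X_{\delta_i}(x)$, subproblem $J$ asks for $x_J\in\X_J(x_J)$ such that
\[
F(x_J)^\top(x-x_J)\ge0\qquad\forall x\in\X_J(x_J).
\]
Again $\xs=x_{[N]}$, and the risk is $V(x)\doteq\Prob\{\delta:x\notin\X_\delta(x)\}$. The next statement corresponds to \cite[Thm.~2]{PC}.

\begin{theorem}[Probabilistic feasibility for QVI]\label{thm:qvi}
Suppose that every finite tuple defines a QVI with exactly one solution. Then all conclusions of Theorem~\ref{thm:main} hold, where in (ii) convexity is required only of the sets $\X_{\delta_i}(\xs)$.
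\end{theorem}
\begin{proof}
This is shown in Appendix~\ref{app:qvi}.
\end{proof}

\section{Application to games with uncertain constraints}\label{sec:games}
Consider $M$ agents. In game $J\subseteq[N]$, agent $j$ chooses $x^j\in\bigcap_{i\in J}\X^j_{\delta_i}$ and pays $f^j(x^1,\dots,x^M)$. A Nash equilibrium is a feasible profile at which no agent can pay less by a feasible unilateral change. The risk is defined through $\X_\delta\doteq\X^1_\delta\times\dots\times\X^M_\delta$.

In \cite[Cor.~1]{PC}, convexity and differentiability serve to rewrite the game as a VI. As in the framework of \cite{GC25}, the a-posteriori bound does not need this rewriting.

\begin{corollary}[Probabilistic feasibility for Nash equilibria]\label{cor:nash}
Suppose that every finite tuple defines a game with exactly one Nash equilibrium. Let $x_J$ be the equilibrium of game $J$, and $\xs=x_{[N]}$. Then \eqref{eq:all} and claim (i) of Theorem~\ref{thm:main} hold.
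\end{corollary}
\begin{proof}
This is shown in Appendix~\ref{app:nash}.
\end{proof}

\section{Conclusion}
The feasibility bound of Paccagnan and Campi is Markov's inequality for an average of hold-out scores. The only property of \eqref{eq:VI} behind it is that a solution is unchanged when constraints it satisfies are added. Convexity serves only to ensure that $n$ samples suffice to reproduce the solution.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Step 1: if $x_I=\xs$ and $I\subseteq J\subseteq[N]$, then $x_J=\xs$.}
We have $\xs\in\X_J\subseteq\X_I$, and $F(\xs)^\top(x-\xs)\ge0$ for all $x\in\X_I$. So $\xs$ solves subproblem $J$, whose solution is unique.

\vspace{1.5mm}
\emph{Step 2: the scores.}
Fix $J\subseteq[N]$. Conditionally on $(\delta_i)_{i\in J}$, the point $x_J$ is fixed. By independence, the event
\[
\{x_J\in\X_{\delta_i}\text{ for all }i\in[N]\setminus J\}
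\]
has conditional probability $p_J\doteq(1-V(x_J))^{N-|J|}$. Let $Z_J\doteq1/p_J$ on this event and $Z_J\doteq0$ off it, with $0^0=1$ and $1/0=\infty$. The conditional mean of $Z_J$ is $1$ if $p_J>0$ and $0$ otherwise, so $\E[Z_J]\le1$. The weights in
\[
Z\doteq\frac1{N+1}\sum_{l=0}^N\frac1{\binom Nl}\sum_{|J|=l}Z_J
\]
add up to one, hence $\E[Z]\le1$. By Markov's inequality, $Z\le1/\beta$ with probability at least $1-\beta$.

\vspace{1.5mm}
\emph{Step 3: proof of \eqref{eq:all} and (i).}
Fix a sample with $Z\le1/\beta$ and any $I$ with $x_I=\xs$. Put $k=|I|$ and $q=1-V(\xs)$. Since $\varepsilon(N)=1$, we may assume $k<N$. By Step~1, every $J\supseteq I$ has $x_J=\xs\in\X$, and so $Z_J=q^{|J|-N}$. In particular $q>0$, because $Z_I$ is finite. Keeping only these terms of $Z$, and using $\binom{N-k}{l-k}/\binom Nl=\binom lk/\binom Nk$, we get
\[
g_k(t(k))=\frac1\beta\ge Z\ge\frac1{N+1}\sum_{l=k}^N\frac{\binom{N-k}{l-k}}{\binom Nl}\,q^{l-N}=g_k(q).
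\]
As $g_k$ is strictly decreasing, $q\ge t(k)$, that is, $V(\xs)\le\varepsilon(k)$. This proves \eqref{eq:all}. Under Assumption~\ref{ass:nd} we may almost surely take $I=S^\star$, which proves (i).

\vspace{1.5mm}
\emph{Step 4: convexity implies $s^\star\le n$.}
Let $c=F(\xs)$. For $i\in S^\star$, the point $\xs$ is feasible for subproblem $[N]\setminus\{i\}$ but does not solve it. So there is $d_i\in\R^n$ with
\[
c^\top d_i<0,\qquad \xs+d_i\in\X_{\delta_j}\quad\text{for all }j\ne i .
\]
It suffices to show that these vectors are linearly independent. Suppose that $\sum_i a_id_i=0$ with $\sum_i|a_i|=1$, and set
\[
d\doteq\sum_{i:\,a_i>0}|a_i|\,d_i=\sum_{i:\,a_i<0}|a_i|\,d_i .
\]
Each $j\in[N]$ is absent from at least one of these two sums. That sum exhibits $\xs+d$ as a convex combination of $\xs$ and points $\xs+d_i$ with $i\neq j$, all of which lie in $\X_{\delta_j}$. Hence $\xs+d\in\X$. But $2c^\top d=\sum_i|a_i|\,c^\top d_i<0$, which contradicts \eqref{eq:VI}.

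\vspace{1.5mm}
\emph{Step 5: the a-priori bound.}
If $n\ge N$, then $\varepsilon(n)=1$ and there is nothing to prove. Otherwise, take a smallest $I$ with $x_I=\xs$. Every constraint of subproblem $I$ is of support for that subproblem, so Step~4 applied to it gives $|I|\le n$. Enlarge $I$ to exactly $n$ elements. By Step~1 we still have $x_I=\xs$, and \eqref{eq:all} completes the proof of (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:qvi}}\label{app:qvi}
\begin{proof}
If $x_I=\xs$ and $I\subseteq J$, then $\xs\in\X_J(\xs)\subseteq\X_I(\xs)$. So $\xs$ solves subproblem $J$, and Step~1 holds. In Step~2, use the event that $x_J\in\X_{\delta_i}(x_J)$ for all $i\notin J$. Its conditional probability is again $p_J$, and it occurs whenever $x_J=\xs$. Step~3 is therefore unchanged.

For $i\in S^\star$, the point $\xs$ lies in $\X_{[N]\setminus\{i\}}(\xs)$ but does not solve subproblem $[N]\setminus\{i\}$. This set thus contains a point $\xs+d_i$ with $F(\xs)^\top d_i<0$. Steps~4 and~5 now apply with the convex sets $\X_{\delta_j}(\xs)$ in place of $\X_{\delta_j}$.
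\end{proof}

\section{Proof of Corollary~\ref{cor:nash}}\label{app:nash}
\begin{proof}
Let $x_I=\xs$ and $I\subseteq J$. The profile $\xs$ is feasible in game $J$. Every deviation allowed in game $J$ is allowed in game $I$, and hence is not profitable. By uniqueness $x_J=\xs$, which is Step~1. Steps~2 and~3 use only this property, the inclusion $\xs\in\X$, and the fact that $x_J$ depends only on $(\delta_i)_{i\in J}$.
\end{proof}

\end{document}
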